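\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\lex}{lex}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf Certification of tight inequalities involving logarithms and arctangents: a polynomial time reduction to polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inequalities $f\geq 0$ on a semialgebraic set, where $f$ is a semialgebraic function plus a linear combination of logarithms and arctangents of semialgebraic functions. The Flyspeck inequalities that Allamigeon, Gaubert, Magron and Werner treated by max-plus approximation have this form. We show that every such inequality can be transformed, in polynomial time, into the equivalent statement that a system of quadratic equations has no real solution. No margin, nondegeneracy or compactness is assumed. The numbers of variables and of transcendental terms are arbitrary, and the result is unconditional. More generally, adding one equation of this form does not change the complexity of the existential theory of the reals. For smooth functions on a box, we deduce that every true inequality, including one with equality cases, has a rational sum of squares certificate whose soundness rests on elementary analysis only. By contrast, max-plus approximation may need doubly exponentially many parabolas for a strict inequality, and may fail altogether for a tight one.
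\end{abstract}

\section{INTRODUCTION}

\subsubsection*{Inequalities involving logarithmic forms}
Let $\mathcal A$ be the algebra of semialgebraic functions generated from the coordinates and the rational constants by $+,-,\times,/$, $|\cdot|$, $\sup$, $\inf$ and $p$-th roots. Its elements are given by circuits, that is, by syntax trees in which subexpressions may be shared. We call \emph{logarithmic form} a function
\begin{equation}\label{eq:form}
f(x)=s_0(x)+\sum_{i=1}^m c_i\,\varphi_i(s_i(x)),
\end{equation}
where $s_i\in\mathcal A$, $\varphi_i\in\{\log,\arctan\}$, and the $c_i$ belong to a real number field $\Q(\theta)$. The terms $\pi$, $\arcsin s_i$ and $\arccos s_i$ are also covered, since $\pi=4\arctan 1$ and $\arcsin s=2\arctan\bigl(s/(1+\sqrt{1-s^2})\bigr)$.

Given a semialgebraic set $K$, we want to decide, and to certify, that
\begin{equation}\label{eq:ineq}
\forall x\in K,\quad f(x)\geq 0 .
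\end{equation}
A more general problem is to decide whether
\begin{equation}\label{eq:eq}
\exists x\in K,\quad f(x)=0 .
\end{equation}
Indeed, \eqref{eq:ineq} fails exactly when $f(x)+y=0$ for some $x\in K$ and $y>0$. In both problems $K$ is described by an existential formula with integer coefficients, and $x$ ranges over the points of $K$ where $f$ is defined.

\subsubsection*{Motivations}
The formal proof of the Kepler conjecture~\cite{hales} required the verification of hundreds of nonlinear inequalities. In~\cite{agmw}, Allamigeon, Gaubert, Magron and Werner proposed to certify them by replacing each transcendental function with a supremum or an infimum of parabolas, and then solving a semidefinite relaxation; see also~\cite{magw}. All the examples in the experiments of~\cite{agmw} are instances of~\eqref{eq:ineq}.

Their convergence theorem is asymptotic. It does not bound the size of the semialgebraic problem that is eventually needed, and it gives no certificate when the minimum of $f$ is zero. We shall illustrate our results on the following instances.

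\begin{example}\label{ex:run}
The running example of~\cite{agmw} is
\[
l(x)+\arctan\frac{\partial_4\Delta x}{\sqrt{4x_1\Delta x}}\geq 0
\]
on a box of $\R^6$. Here $\Delta x$ is a cubic polynomial, and $l+\pi/2$ is a rational affine function of the $\sqrt{x_j}$. A much simpler instance, but a tight one, is
\begin{equation}\label{eq:toy}
\forall x\in[0,1],\quad \arctan x-x+x^3/3\geq 0 .
\end{equation}
No maximum of finitely many parabolas lies between $x-x^3/3$ and $\arctan x$ on $[0,1]$. Otherwise a single parabola would do so on some interval $(0,\delta)$, and its third Taylor coefficient at $0$ would be $-1/3$.
\end{example}

Other general methods also come without a completeness guarantee in the tight case. These include the rational bounds of MetiTarski~\cite{metitarski}, $\delta$-decision procedures~\cite{gao}, and the recent certificates of Henrion, Ibrahim and Magron for D-finite functions~\cite{him}, which require strict positivity.

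On the side of exact methods, Macintyre and Wilkie~\cite{mw} deduced the decidability of the real exponential field from Schanuel's conjecture, with no complexity bound. Unconditional procedures are known for a single transcendental term~\cite{mccallum}. Vorobjov~\cite{vorobjov} obtained a singly exponential algorithm for systems of polynomials in $x$ and one exponential $e^{h(x)}$. These results leave open whether a sum of many transcendental terms makes an inequality harder than a polynomial one.

\subsubsection*{Contribution}
We show that it does not. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of a polynomial system over $\R$, and that $\forall\R$ is the class of their complements~\cite{ss}.

\begin{theorem}\label{th:main}
There is a polynomial time algorithm that maps each instance of~\eqref{eq:eq} to a system of quadratic equations with integer coefficients, which has a real solution if and only if the instance is true. Problem~\eqref{eq:eq} is $\exists\R$-complete, and Problem~\eqref{eq:ineq} is $\forall\R$-complete.
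\end{theorem}

Both problems can therefore be solved in singly exponential time, and in polynomial space~\cite{canny}. By the recent preprints~\cite{meiburg,openai}, they even lie in the counting hierarchy.

Since $K$ is arbitrary, the theorem applies to any Boolean combination of polynomial conditions on $x$ and on the value of one logarithmic form. It thus covers existential sentences with one occurrence of the unrestricted exponential, since $y=e^x$ reads $\log y-x=0$. It also covers threshold problems for Gaussian likelihoods on semialgebraic models, and the verification of polynomial specifications for networks with one hidden arctangent layer and one output.

We complement Theorem~\ref{th:main} in three ways.
\begin{itemize}
\item On a compact set, the minimum of $f$ is either zero or at least doubly exponentially small in modulus. Hence every strict inequality is proved by a semialgebraic underestimator of polynomial size (Theorem~\ref{th:gap}).
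\item For smooth $f$ on a box, every true inequality has a rational sum of squares certificate (Theorem~\ref{th:cert}). Number theory is used to show that the certificate exists, but not to check it.
\item Max-plus underestimators may need doubly exponential size, even for strict inequalities in one variable (Proposition~\ref{pr:maxplus}).
\end{itemize}

The starting point is that a logarithmic form has a semialgebraic gradient. Its minima are therefore attained at algebraic points, where Baker's theory of linear forms in logarithms bounds them away from zero. The resulting precision is doubly exponential, and the arithmetic-geometric mean (AGM) reaches it with polynomially many lifting variables. Unbounded domains need a further argument, because all the solutions of~\eqref{eq:eq} may then be triply exponentially large.

Several of these ingredients have been used before. Baker's bounds serve to compare given numbers in~\cite{chang,esy}. The AGM algorithm for logarithms is due to Salamin and Brent~\cite{brent,borwein}, and Allender et al.~\cite{abkm} used the AGM to approximate transcendental constants by small circuits. The algebraic nature of the critical points of sums of logarithms underlies~\cite{chks}, and the restriction of a sum of squares relaxation to critical points goes back to~\cite{nds}. To our knowledge, the reduction of the quantified problems~\eqref{eq:ineq} and~\eqref{eq:eq} is new.

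Section~\ref{s:pre} collects the quantitative tools, and Section~\ref{s:agm} constructs the estimators. Compact domains and certificates are treated in Section~\ref{s:compact}. The proof of Theorem~\ref{th:main} is completed in Section~\ref{s:unb}.

\section{NOTATION AND PRELIMINARY RESULTS}\label{s:pre}

Integers are written in binary. The number $\theta$ is given by the list of coefficients of its minimal polynomial and by an isolating interval, and the $c_i$ are written in the basis $1,\theta,\theta^2,\dots$ We denote by $L\geq2$ the length of the input, and by $\poly(L)$ a bound $L^{c}$, where $c$ is an absolute constant that may change from one occurrence to the next. A number is \emph{doubly exponential} if it has the form $2^{2^k}$ with $k\leq\poly(L)$. Such a number is computed by $k$ squarings. We write $B_r$ for the closed Euclidean ball of radius $r$ centered at the origin.

\subsection{Semialgebraic Lifting}\label{s:lift}

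The graph of a circuit is described by an existential formula with one lifting variable per gate, as in~\cite{lp}. The number $\theta$ can be treated as one more variable.

Any existential formula can in turn be converted, in polynomial time, into a system of quadratic equations in more variables. To do so, push the negations to the atoms, and replace $g\geq0$ by $g=y^2$ and $g>0$ by $gy^2=1$. Then replace a conjunction of equations by a sum of squares and a disjunction by a product, and name every intermediate result.

An instance of~\eqref{eq:eq} thus becomes a \emph{lifted problem}. This consists of a real algebraic set $S\subset\R^n$, defined by quadratic equations, and of distinguished coordinates $z,u_1,\dots,u_m$, with
\begin{equation}\label{eq:lifted}
f=z+\ell,\qquad \ell=\sum_{i=1}^m c_i\varphi_i(u_i).
\end{equation}
The set $S$ is contained in the open set $\Omega\subset\R^n$ on which the arguments $u_i$ of the logarithms are positive. The gradients of $f$ and $\ell$ are rational functions on $\Omega$.

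\subsection{Quantitative Semialgebraic Geometry}

We use the following form of quantifier elimination~\cite[Theorem~14.16]{bpr}. Consider a formula with $k_0$ free variables and $\omega$ quantifier blocks of sizes $k_1,\dots,k_\omega$. Suppose that it involves $s$ integer polynomials of degree at most $d\geq 2$, with coefficients of bit size at most $\tau$. Then it is equivalent to a quantifier-free formula with at most $(sd)^{e}$ polynomials, of degree at most $d^{e}$ and bit size at most $\tau d^{e}$, where $e=\prod_{j=0}^{\omega}O(k_j+1)$.

We call an integer polynomial \emph{tame} if its degree and its bit size are at most $2^{\poly(L)}$. A formula is tame if it has $\poly(L)$ variables, a bounded number of quantifier blocks, and at most $2^{\poly(L)}$ polynomials, all of them tame. Sets, functions, numbers and properties are tame if they are defined by tame formulas.

By quantifier elimination, a tame set has a quantifier-free tame description. Hence closures, projections, limits and derivatives of tame objects are tame, as are sums of $\poly(L)$ tame functions. We shall nest such operations only a bounded number of times, so that all the implied constants are absolute.

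\begin{lemma}\label{le:tame}
The following holds with a doubly exponential $R$.
\begin{enumerate}
\item The boundary points of a tame subset of $\R$ are tame, and are roots of nonzero tame polynomials. A nonzero tame number has modulus in $(1/R,R)$. A tame property of $r$ that holds for all large $r$ holds for all $r\geq R$.
\item Let $\Gamma\subset\R\times\R^n$ be tame, with finite fibers over $\R$. Then the part of $\Gamma$ above $[R,\infty)$ is a finite union of graphs of tame $C^1$ maps $[R,\infty)\to\R^n$.
\item A tame function $g$ on $[R,\infty)$ is either eventually zero or satisfies $g(r)\sim b\,r^{\rho}$ as $r\to\infty$. Here $b\neq0$ is tame, and $\rho$ is a quotient of two integers of modulus at most $2^{\poly(L)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) At a boundary point, some nonzero polynomial of a quantifier-free description vanishes. By Thom's lemma~\cite{bpr}, a real root of a polynomial is singled out by the signs of the derivatives, so the boundary point is tame. The bounds on its modulus are Cauchy's. The last assertion follows by considering the supremum of the set where the property fails.

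2) The projection of $\Gamma$ to the coordinates $(r,x_j)$ has empty interior. It therefore lies in the zero set of a nonzero tame polynomial $P_j$, namely the product of the nonzero polynomials of a quantifier-free description. For $r\geq R$ we have $P_j(r,\cdot)\neq0$. Prescribing the signs of all the $x_j$-derivatives of all the $P_j$ then cuts out of $\Gamma$ the graph of a tame partial map. This map is either undefined for all large $r$, or defined and $C^1$ for all large $r$. Both properties are tame, with bounds that do not depend on the signs chosen, so 1) applies.

3) As in 2), $P(r,g(r))=0$ for a nonzero tame $P$. The exponent $\rho$ is given by an edge of the Newton polygon of $P$. The function $r^\rho$ is then tame, and so is $b=\lim g(r)/r^\rho$.
\end{proof}

\subsection{Linear Forms in Logarithms}

The height of an algebraic number is the largest modulus of a coefficient of its minimal polynomial over $\mathbb Z$. We write $\Log$ for the principal logarithm. Part 2) below is a weakened form of~\cite[Theorem~1]{baker77}.

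\begin{theorem}[Baker~\cite{baker75,baker77}]\label{th:baker}
\mbox{}
\begin{enumerate}
\item If $\lambda_1,\dots,\lambda_m$ are logarithms of algebraic numbers and are linearly independent over $\Q$, then $1,\lambda_1,\dots,\lambda_m$ are linearly independent over $\overline\Q$.
\item Let $\alpha_1,\dots,\alpha_m\neq0$ and $\beta_0,\dots,\beta_m$ have height at most $H\geq16$ and generate a number field of degree at most $D$. If $\Lambda=\beta_0+\sum_i\beta_i\Log\alpha_i$ is not zero, then
\[
\log|\Lambda|\geq-(16\,mD\log H)^{c\,m},
\]
where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{le:baker}
Let $m\leq\poly(L)$, and let $z$, $c_i$, $u_i$ be tame numbers. Then $z+\sum_{i=1}^m c_i\varphi_i(u_i)$ is either zero or of modulus at least $2^{-2^{\poly(L)}}$.
\end{lemma}

\begin{proof}
We have $\arctan u=\frac1{2\ii}\Log\frac{1+\ii u}{1-\ii u}$, so the number is a form $\Lambda$ as above. Its $\alpha_i$ and $\beta_i$ are roots of tame polynomials, and factors of tame polynomials are tame. Hence $\log H\leq2^{\poly(L)}$. The degree $D$ is at most a product of $2m+2$ numbers bounded by $2^{\poly(L)}$, so $D\leq2^{\poly(L)}$ as well. Theorem~\ref{th:baker} gives the claim.
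\end{proof}

\section{SEMIALGEBRAIC ESTIMATORS OF DOUBLY EXPONENTIAL ACCURACY}\label{s:agm}

\subsection{The AGM Lifting}

The next lemma is a version of the Salamin--Brent algorithm~\cite{brent,borwein}. We prove it because we need a single circuit that is valid on a doubly exponential range.

\begin{lemma}\label{le:agm}
There is an absolute constant $k_0$ with the following property. For $k\geq k_0$ and $N=2^k$, one can construct in time polynomial in $k$ circuits $\log^{[k]}$ and $\arctan^{[k]}$, with $O(k)$ gates $+,-,\times,/,\sqrt{\ }$, such that
\begin{align*}
|\log^{[k]}u-\log u|&\leq2^{-N} &&(2^{-N}\leq u\leq2^N),\\
|\arctan^{[k]}u-\arctan u|&\leq2^{-N} &&(|u|\leq2^N).
\end{align*}
\end{lemma}

\begin{proof}
Complex arithmetic is simulated on real and imaginary parts. For $\operatorname{Re}y>0$ we use $\sqrt y=(y+|y|)/\sqrt{2(|y|+\operatorname{Re}y)}$.

Consider the holomorphic function
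\[
J(y)=\int_0^\infty\frac{dt}{\sqrt{1+t^2}\sqrt{y^2+t^2}},\qquad\operatorname{Re}y>0 ,
\]
for which $J(1)=\pi/2$. Gauss's identity~\cite[Chapter~1]{borwein} reads
\begin{equation}\label{eq:gauss}
J(y)=\frac2{1+y}\,J(y'),\qquad y'=\frac{2\sqrt y}{1+y}.
\end{equation}
It extends from $y>0$ to the sector $|\arg y|\leq\pi/4$ by analytic continuation.

We first describe $J$ near $0$. For $y>0$, the symmetry $t\mapsto y/t$ and the substitution $t=ys$ give
\[
J(y)=2\int_0^{y^{-1/2}}\frac{ds}{\sqrt{1+y^2s^2}\sqrt{1+s^2}} .
\]
This also extends to the sector, with integration along a segment. On that segment, $|1+s^2|\geq|s|^2$ and $(1+y^2s^2)^{-1/2}=1+O(|ys|^2)$. For $|y|\leq1/2$ in the sector we obtain
\begin{equation}\label{eq:asym}
\begin{split}
J(y)&=2\operatorname{arcsinh}(y^{-1/2})+O(|y|)\\
&=\Log(4/y)+O(|y|).
\end{split}
\end{equation}

Next we study the iteration $y\mapsto y'$. With $\lambda=\Log y$ and $\lambda'=\Log y'$, we have $\lambda'=-\Log\cosh(\lambda/2)$. Hence $|\operatorname{Im}\lambda'|\leq|\operatorname{Im}\lambda|/2$, and the sector is preserved. On the strip $|\operatorname{Im}\zeta|\leq\pi/4$ we have $|\tanh\zeta|\leq\min(1,2|\zeta|)$. Integrating this bound yields
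\begin{equation}\label{eq:conv}
|\lambda'|\leq\min\bigl(|\lambda|/2,\ |\lambda|^2/4\bigr).
\end{equation}

Now let $w$ lie in the sector, with $2^{-N}\leq|w|\leq2^N$. Put $y_0=2^{-8N}w$ and $y_{j+1}=y_j'$, and define
\[
G(w)=\prod_{j=0}^{2k+5}\frac2{1+y_j}.
\]
Initially $|\Log y_0|\leq8N$. By~\eqref{eq:conv}, $|\Log y_{k+3}|\leq1$, and then $|\Log y_{2k+6}|\leq4\cdot2^{-16N}$. By~\eqref{eq:gauss}, $J(y_0)=G(w)J(y_{2k+6})$. Together with~\eqref{eq:asym}, this gives
\[
\tfrac\pi2\bigl(G(1)-G(w)\bigr)=\Log w+O(2^{-7N}).
\]
To eliminate $\pi$, apply this also to $w=1+\eta$, where $\eta=2^{-3N}$. We get
\[
\eta\,\frac{G(1)-G(w)}{G(1)-G(1+\eta)}=\Log w+O(N2^{-3N}).
\]
The left-hand side is computed with $O(k)$ gates. For the logarithm take $w=u$. For the arctangent take $w=\sqrt{1+\ii u}$, and use $\arctan u=2\operatorname{Im}\Log w$.
\end{proof}

We denote by $f^{[k]}$ and $\ell^{[k]}$ the functions obtained from $f$ and $\ell$ by replacing each $\varphi_i$ with $\varphi_i^{[k]}$. They are computed by circuits with constants in $\Q(\theta)$. We say that a point is \emph{in range} if the arguments of all the $\varphi_i$ satisfy the bounds of Lemma~\ref{le:agm}. At such a point,
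\begin{equation}\label{eq:err}
|f-f^{[k]}|=|\ell-\ell^{[k]}|\leq\varepsilon_k:=2^{-2^k}\sum_i|c_i| .
\end{equation}

On a compact tame set where $f$ is defined, the extreme values of the arguments are tame, and they are positive for the logarithms. By Lemma~\ref{le:tame}, all the points of such a set are in range as soon as $k\geq\poly(L)$.

\subsection{Comparison with Max-plus Approximation}

\begin{proposition}\label{pr:maxplus}
For $k\geq k_0$ and $N=2^k$, the logarithmic form
\[
f(x)=\log x-\log^{[k]}x+2^{1-N}
\]
has $O(k)$ gates and is positive on $[1,2]$. Let $g\leq\log$ be a maximum of $P$ quadratic polynomials. If $f$ remains nonnegative on $[1,2]$ when the term $\log x$ is replaced by $g(x)$, then $P\geq2^{N/6-2}$.
\end{proposition}

\begin{proof}
Positivity follows from Lemma~\ref{le:agm}, and the hypothesis gives $0\leq\log-g\leq3\cdot2^{-N}$. Two distinct parabolas meet at most twice, so $g$ is quadratic on some interval of length $P^{-2}$. Take the third finite difference on this interval, with step $h=1/(3P^2)$. It vanishes for $g$. It is at least $h^3/4$ for $\log$, and at most $12\cdot2^{-N}$ for $\log-g$. Hence $1296\,P^6\geq2^N$.
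\end{proof}

\section{COMPACT DOMAINS AND CERTIFICATES}\label{s:compact}

\subsection{Separating the Minimum from Zero}

The lifted sets are singular in general, and minimizers need not be isolated. We shall select finitely many candidates by a formula with a bounded number of quantifier blocks. This avoids stratifications, for which the usual bounds are too large for our purpose.

For a compact semialgebraic set $Z$, let $\lex(Z)$ be the set of points $p\in Z$ that are lexicographically least in some neighborhood of $p$ in $Z$. This set meets every connected component of $Z$, since it contains the lexicographically least point of the component.

It is also finite. Otherwise it would contain a semialgebraic arc on which the first nonconstant coordinate is strictly monotone, and the interior points of this arc would not be locally least. Finally, if $Z$ ranges over a tame family, then so does $\lex(Z)$.

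\begin{lemma}\label{le:select}
In the setting of~\eqref{eq:lifted}, let $g$ be one of $\pm f$, $\pm\ell$, and let $(Y_r)_r$ be a tame family of compact subsets of $\Omega$. There is a tame family of finite sets $E_r\subset Y_r$ such that the minimum of $g$ on each connected component of $Y_r$ is attained at a point of $E_r$.
\end{lemma}

\begin{proof}
Let $C_r$ be the set of points $p\in Y_r$ such that
\begin{multline*}
\forall\epsilon>0\ \ \exists\delta>0\ \ \forall q\in Y_r,\\
|q-p|<\delta\ \Rightarrow\ \langle\nabla g(p),q-p\rangle\geq-\epsilon|q-p| .
\end{multline*}
Since $\nabla g$ is rational, this family is tame. The set $C_r$ contains every local minimizer of $g$ on $Y_r$.

Partition $C_r$ into finitely many connected $C^1$ manifolds. If $v$ is tangent at $p$ to one of them, the defining condition gives $\langle\nabla g(p),\pm v\rangle\geq0$. So $g$ is constant on each manifold. It follows that $g$ takes finitely many values on the closure $\overline{C_r}$, and is constant on each connected component of $\overline{C_r}$.

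Set $E_r=\lex(\overline{C_r})$. A minimizer of $g$ on a component $Y$ of $Y_r$ is a local minimizer on $Y_r$. It therefore belongs to a component of $\overline{C_r}$, which lies in $Y$ and meets $E_r$.
\end{proof}

\begin{theorem}\label{th:gap}
There is a number $\gamma$, the inverse of a doubly exponential number, with the following properties.
\begin{enumerate}
\item In the setting of~\eqref{eq:lifted}, let $Y\subset\Omega$ be compact and tame. The minimum and the maximum of $f$ on each component of $Y$ are zero or of modulus at least $\gamma$. In particular, either $f$ has a zero on $Y$, or $|f|\geq\gamma$ on $Y$.
\item Suppose that $K$ is compact and that the form~\eqref{eq:form} is defined on $K$. For all $k\geq\poly(L)$, the function $f^{[k]}-\varepsilon_k$ is an underestimator of $f$ on $K$, and it is positive on $K$ whenever $f$ is. Moreover, $f\geq0$ on $K$ if and only if $f^{[k]}+\varepsilon_k\geq0$ on $K$.
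\end{enumerate}
\end{theorem}

\begin{proof}
The coordinates of the points of a finite tame set are tame numbers. Hence 1) follows from Lemmas~\ref{le:select} and~\ref{le:baker}.

For 2), apply 1) to the image of $K$ under $(s_0,\dots,s_m)$, which is compact and tame. Then take $k$ so large that all the points are in range and $\varepsilon_k\leq\gamma/3$, and use~\eqref{eq:err}.
\end{proof}

\subsection{Certificates for Tight Inequalities}

The last equivalence of Theorem~\ref{th:gap} uses Baker's bound in the direction that matters for a formal proof. We now remove this dependence in the smooth case.

Let $K=\prod_j[a_j,b_j]$ be a rational box. We call $f$ \emph{regular} on $K$ if its circuits contain no gate $|\cdot|$, $\sup$ or $\inf$, if its denominators do not vanish on $K$, and if the arguments of its roots and logarithms are positive on $K$. This is a purely semialgebraic condition. The partial derivatives of $f$ are then computed by circuits of polynomial size. Every minimizer of $f$ belongs to the compact tame set $Z$ of points $x\in K$ such that
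\[
(x_j-a_j)\,\partial_jf(x)\leq0\leq(b_j-x_j)\,\partial_jf(x)\quad\text{for all }j.
\]

Write $c_i=q^{-1}\sum_{l}n_{il}\theta^l$ with integers $q>0$ and $n_{il}$, where $0\leq l<[\Q(\theta):\Q]$. Let $I$ be the set of indices of the logarithms, and $I'$ that of the arctangents. Put
\[
\lambda_l=\sum_{i\in I}n_{il}\log s_i,\qquad\omega_l=\sum_{i\in I'}n_{il}\arctan s_i ,
\]
so that $f=s_0+q^{-1}\sum_l\theta^l(\lambda_l+\omega_l)$.

\begin{lemma}\label{le:cancel}
Let $f$ be regular on $K$, and let $x\in Z$. Either $|f(x)|\geq2^{-2^{\poly(L)}}$, or $s_0$ and all the $\lambda_l$ and $\omega_l$ vanish at $x$.
\end{lemma}

\begin{proof}
Consider an interior point of a $C^1$ arc in $Z$. For each $j$, either $\partial_jf=0$ at this point, or $x_j\in\{a_j,b_j\}$, in which case the derivative of $x_j$ along the arc is zero. So $f$ is constant along the arc. As in Lemma~\ref{le:select}, $f$ is therefore constant on each component $Z'$ of $Z$. This constant is attained on $\lex(Z)$, at a tame point. If it is not zero, Lemma~\ref{le:baker} gives the first alternative.

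Suppose that $f=0$ on $Z'$, and let $x\in Z'$ have algebraic coordinates. The $\lambda_l(x)$ are real logarithms of algebraic numbers, and the $\ii\omega_l(x)$ are purely imaginary ones. Choose a $\Q$-basis of the span of the former, and one of the span of the latter. Their union is linearly independent over $\Q$.

Expand the relation $f(x)=0$ in this union. By Theorem~\ref{th:baker}, $s_0(x)=0$, and each basis element has coefficient zero. Up to a nonzero factor, that coefficient is $\sum_lr_l\theta^l$, where $r_l\in\Q$ is the corresponding coordinate of $\lambda_l(x)$ or of $\ii\omega_l(x)$. Hence all the $r_l$ vanish, and so do all the $\lambda_l(x)$ and $\omega_l(x)$.

The set $Z'$ is defined over the real algebraic numbers, so its algebraic points are dense in it. The second alternative follows on all of $Z'$ by continuity.
\end{proof}

The second alternative can be checked algebraically. Let $T_k(x)$ be the condition that $s_0(x)=0$ and that, for every $l$,
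\begin{gather*}
\prod_{i\in I}s_i(x)^{n_{il}}=1,\qquad\operatorname{Im}\prod_{i\in I'}(1+\ii s_i(x))^{n_{il}}=0,\\
\Bigl|\sum_{i\in I'}n_{il}\arctan^{[k]}s_i(x)\Bigr|+2^{-2^k}\sum_{i\in I'}|n_{il}|\leq3 .
\end{gather*}
The powers are computed by repeated squaring. Let $\Psi_k$ be the sentence
\begin{quote}
every $x\in Z$ is in range, and satisfies $f^{[k]}(x)\geq\varepsilon_k$ or $T_k(x)$.
\end{quote}
By Section~\ref{s:lift}, the negation of $\Psi_k$ is equivalent to the solvability of a system of quadratic equations $h_1=\dots=h_s=0$ with integer coefficients. This system is computable in time polynomial in $L$ and $k$. A \emph{certificate of level $k$} is an identity
\begin{equation}\label{eq:cert}
-1=\sum_j\sigma_j^2+\sum_{i=1}^sg_ih_i ,
\end{equation}
where the $\sigma_j$ and $g_i$ are polynomials with rational coefficients.

\begin{theorem}\label{th:cert}
Let $f$ be regular on the box $K$.
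\begin{enumerate}
\item If a certificate of some level $k\geq k_0$ exists, then $f\geq0$ on $K$.
\item If $f\geq0$ on $K$, then a certificate of level $k$ exists for every $k\geq\poly(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The identity~\eqref{eq:cert} shows that $\Psi_k$ holds. Let $x\in Z$ be a minimizer of $f$. If $f^{[k]}(x)\geq\varepsilon_k$, then $f(x)\geq0$ by~\eqref{eq:err}. Otherwise $T_k(x)$ holds. Its three conditions give, in order, $\lambda_l(x)=0$, $\omega_l(x)\in\pi\mathbb Z$ and $|\omega_l(x)|\leq3$. So $\omega_l(x)=0$, and $f(x)=s_0(x)=0$.

2) For $k\geq\poly(L)$, all the points of $K$ are in range. In the first case of Lemma~\ref{le:cancel} we have $f(x)\geq2\varepsilon_k$, and therefore $f^{[k]}(x)\geq\varepsilon_k$. In the second case $T_k(x)$ holds, as soon as $2^{1-2^k}\sum_{i}|n_{il}|\leq3$ for all $l$. So $\Psi_k$ is true. The real Nullstellensatz over the ordered field $\Q$~\cite{stengle} then provides~\eqref{eq:cert}.
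\end{proof}

The proof of 1) uses only the first-order condition at a minimizer, the addition laws of $\log$ and $\arctan$, and Lemma~\ref{le:agm}. A proof assistant that checks~\eqref{eq:cert} therefore needs neither Baker's theorem nor quantifier elimination. For a given degree, searching for a real solution of~\eqref{eq:cert} is a semidefinite feasibility problem. We stress that it is the system $(h_i)$ that has polynomial size. We claim no polynomial bound on the degree of the identity.

\begin{example}
We continue Example~\ref{ex:run}. For~\eqref{eq:toy} we have $f'(x)=x^4/(1+x^2)$, so $Z=\{0\}$. The condition $T_k(0)$ holds for every $k\geq k_0$. This inequality, which no finite set of parabolas can prove, thus has a certificate of level $k_0$.
\end{example}

\section{UNBOUNDED DOMAINS}\label{s:unb}

We now consider an arbitrary lifted problem~\eqref{eq:lifted}. It is not enough to search a ball of doubly exponential radius. For instance, the equation $\log u-2^{2^k}=0$ has a circuit with $O(k)$ gates, and its only solution is triply exponential. We shall show that such a remote solution always has a witness inside a doubly exponential ball.

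\subsection{Behavior at Infinity}

The first lemma is proved by the usual smoothing technique of real algebraic geometry; compare~\cite{bpr}.

\begin{lemma}\label{le:conn}
There is a doubly exponential $R$ such that, for every $r\geq R$ and every connected component $X$ of $S$, the set $X\cap B_r$ is nonempty and connected.
\end{lemma}

\begin{proof}
Write $S=\{h=0\}$, where $h$ is the sum of the squares of the equations. Let $D$ be the set of critical values of the map $p\mapsto(h(p),|p|^2)$ on $\{h>0\}$. This tame set has dimension at most one by Sard's theorem, so $\overline D\setminus D$ is finite. By Lemma~\ref{le:tame}, we can choose $R$ such that $\overline D$ avoids $\{0\}\times[R^2,\infty)$.

Fix $r'>r\geq R$. For small $\epsilon>0$, the vectors $\nabla h(p)$ and $p$ are linearly independent whenever $h(p)=\epsilon$ and $r\leq|p|\leq r'$. A partition of unity gives a vector field near the compact set $\{h\leq\epsilon,\ r\leq|p|\leq r'\}$ along which $|p|$ strictly decreases, and along which $h$ strictly decreases where $h=\epsilon$. Its flow, stopped at $|p|=r$, is a deformation retraction of $\{h\leq\epsilon\}\cap B_{r'}$ onto $\{h\leq\epsilon\}\cap B_r$.

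Let $Y$ be a component of $S\cap B_{r'}$, and let $Y_\epsilon$ be the component of $\{h\leq\epsilon\}\cap B_{r'}$ that contains $Y$. Then $Y_\epsilon\cap B_r$ is nonempty, compact and connected. These sets decrease to $Y\cap B_r$ as $\epsilon\downarrow0$, so $Y\cap B_r$ is nonempty and connected. The lemma follows, because any two points of $X$ are joined by a path in some $S\cap B_{r'}$.
\end{proof}

Apply Lemma~\ref{le:select} to the family $Y_r=S\cap B_r$, and then part 2) of Lemma~\ref{le:tame}. After increasing $R$, we obtain finitely many tame $C^1$ curves $p:[R,\infty)\to S$ with $|p(r)|\leq r$, which we call \emph{extremal curves}. They have the following property. For each $g\in\{\pm f,\pm\ell\}$, each component $X$ of $S$ and each $r\geq R$, the minimum of $g$ on $X\cap B_r$ is attained at $p(r)$ for some extremal curve $p$. By continuity, this curve lies entirely in $X$.

\begin{lemma}\label{le:curve}
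Along an extremal curve,
\begin{equation}\label{eq:expand}
\ell(p(r))=a\log r+\Lambda+o(1),
\end{equation}
where $|a|,|\Lambda|\leq2^{\poly(L)}$, and either $a=0$ or $|a|\geq2^{-\poly(L)}$. There is a doubly exponential $R'$ such that the error term has modulus at most $1$ on $[R',\infty)$, and such that one of the following holds on $[R',\infty)$:
\begin{enumerate}
\item $f\circ p$ has no zero;
\item $f\circ p$ vanishes identically;
\item $a\neq0$, and $|z(p(r))-z_0|\leq1$ for a constant $z_0$ with $|z_0|\leq R'-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:tame}, the argument of each logarithm satisfies $u_i\sim b_ir^{\rho_i}$ with $b_i>0$ tame. The argument of each arctangent has a limit $b_i$, which is either tame or $\pm\infty$. So~\eqref{eq:expand} holds with
\[
a=\sum_{\varphi_i=\log}c_i\rho_i,\qquad\Lambda=\sum_ic_i\varphi_i(b_i),
\]
where $\arctan(\pm\infty)$ means $2\arctan(\pm1)$. The upper bounds on $|a|$ and $|\Lambda|$ follow from the same lemma.

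After clearing a denominator of $\poly(L)$ bits, $a$ becomes $Q(\theta)$, where $Q$ is an integer polynomial with coefficients of $\poly(L)$ bits and degree less than that of $\theta$. If $a\neq0$, the resultant of $Q$ with the minimal polynomial of $\theta$ is a nonzero integer. This gives $|a|\geq2^{-\poly(L)}$.

Let $\delta$ be the inverse of a doubly exponential number. The properties $|u_i/(b_ir^{\rho_i})-1|\leq\delta$, $|u_i-b_i|\leq\delta$ and $\pm u_i\geq1/\delta$ are tame. For each $i$, the relevant one holds for all large $r$, and hence beyond a doubly exponential threshold. So the error in~\eqref{eq:expand} is smaller than any prescribed number $2^{-2^{\poly(L)}}$ beyond such a threshold.

Suppose first that $z(p(r))$ is unbounded. Then $|z(p(r))|\geq r^{\rho}$ eventually, for a rational $\rho>0$ with numerator and denominator at most $2^{\poly(L)}$. This property is tame, so it holds beyond a doubly exponential threshold. Moreover $r^\rho>|a|\log r+|\Lambda|+1$ once $\log r\geq2^{\poly(L)}$. Hence 1) holds.

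Otherwise $z(p(r))$ converges to a tame number $z_0$, with the same control on the error. If $a\neq0$, then 3) holds. If $a=0$, then $f(p(r))\to z_0+\Lambda$. When this limit is not zero, Lemma~\ref{le:baker} bounds it away from zero, and 1) holds.

Finally, suppose that the limit is zero. The derivative of $f\circ p$ is a tame function, so it has a constant sign, possibly zero, beyond a doubly exponential threshold. There, $f\circ p$ is either identically zero, or strictly monotone with limit zero. So 2) or 1) holds.
\end{proof}

\begin{proposition}\label{pr:inf}
There are a number $T(L)\leq2^{\poly(L)}$ and a doubly exponential number $R(L)$ such that every lifted problem of length at most $L$ has the following properties.
\begin{enumerate}
\item Each component of $S$ contains a point where $|\ell|<T(L)$.
\item Let $\sigma=\pm1$. If $\sigma\ell\geq T(L)$ at some point of $S$, then $\sigma\ell$ is unbounded above on $S$.
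\item Let $r\geq R(L)$. If $f$ has a zero on $S$ but none on $S\cap B_r$, then there are $\sigma=\pm1$ and $p\in S\cap B_r$ such that $|z(p)|\leq R(L)$ and
\[
\min\bigl(\sigma\ell(p),\,-\sigma z(p)\bigr)\geq\frac{\log r}{T(L)}-T(L).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $R(L)$ exceed the thresholds of Lemmas~\ref{le:conn} and~\ref{le:curve}. The set $S\cap B_{R(L)}$ is compact and tame, so $|\ell|\leq2^{\poly(L)}$ on it. Choose $T=T(L)$ larger than this bound. Choose it also so that, along every extremal curve, $|\Lambda|+3<T$, and $|a|\geq1/T$ if $a\neq0$. Then 1) follows from Lemma~\ref{le:conn}.

2) If $\sigma\ell(q)\geq T$, then $r:=|q|>R(L)$. By the property of extremal curves, $\sigma\ell(p(r))\geq T>|\Lambda|+1$ for one of them. By~\eqref{eq:expand}, $\sigma a>0$ for this curve, so $\sigma\ell$ tends to $+\infty$ along it.

3) Let $X$ be a component of $S$ on which $f$ has a zero. Since $X\cap B_r$ is connected, $f$ has a constant sign $\tau=\pm1$ on it. For some $r'>r$, the minimum of $\tau f$ on $X\cap B_{r'}$ is nonpositive. It is attained at $p(r')$ for an extremal curve $p$ contained in $X$, and $\tau f(p(r))>0$.

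Thus $f\circ p$ vanishes at some $r_*>r$ but not at $r$, and we are in case 3) of Lemma~\ref{le:curve}. With $\sigma=\operatorname{sign}a$, we get
\begin{align*}
\sigma\ell(p(r))&\geq|a|\log r-|\Lambda|-1,\\
-\sigma z(p(r))&\geq-\sigma z(p(r_*))-2=\sigma\ell(p(r_*))-2\\
&\geq|a|\log r-|\Lambda|-3 .
\end{align*}
The point $p(r)$ has the required properties.
\end{proof}

\subsection{The Reduction}

We can now prove Theorem~\ref{th:main}. Consider a lifted problem of length $L$, and put $T=T(L)$ and $R=R(L)$. The algorithm chooses four parameters. Each is determined by $L$, through the absolute constants of the preceding statements.

\emph{Step 1.} For $A=2^{2^\kappa}$ and $\sigma=\pm1$, the set
\[
S^\sigma=\{p\in S:\ A\leq-\sigma z(p)\leq R\}
\]
gives, after adding variables, a lifted problem of length $L'\leq\poly(L+\kappa)$. Since $T(L')\leq2^{\poly(L+\kappa)}$, we can choose $\kappa=O(\log L)$ such that $A>\max(T,T(L'))$. Note that $A\leq2^{\poly(L)}$.

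\emph{Step 2.} Choose a doubly exponential $r\geq R$ with $\log r\geq4AT$.

\emph{Step 3.} Let $\gamma\leq1$ be given by Theorem~\ref{th:gap} for the compact tame set $S\cap B_r$. Choose $k\leq\poly(L)$ such that all the points of $S\cap B_r$ are in range and $\varepsilon_k\leq\gamma/3$.

The algorithm outputs the quadratic system that expresses the existence of a point $p\in S\cap B_r$ satisfying
\begin{equation}\label{eq:near}
|f^{[k]}(p)|\leq\gamma/2
\end{equation}
or, for some $\sigma=\pm1$,
\begin{equation}\label{eq:far}
A\leq-\sigma z(p)\leq R\quad\text{and}\quad\sigma\ell^{[k]}(p)\geq2A .
\end{equation}
The numbers $A$, $R$, $r$ and $\gamma$ are computed by repeated squaring, and $f^{[k]}$ and $\ell^{[k]}$ by Lemma~\ref{le:agm}. The construction therefore takes polynomial time.

Suppose that $f$ has a zero on $S$. If it has one on $S\cap B_r$, then this point satisfies~\eqref{eq:near}. If not, part 3) of Proposition~\ref{pr:inf} gives $\sigma$ and $p\in S\cap B_r$ with
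\[
\sigma\ell(p)\geq3A,\qquad3A\leq-\sigma z(p)\leq R .
\]
This point satisfies~\eqref{eq:far}.

Conversely, suppose that $p$ satisfies~\eqref{eq:near}. Then $|f(p)|<\gamma$, and $f$ has a zero on $S\cap B_r$ by Theorem~\ref{th:gap}.

Suppose instead that $p$ satisfies~\eqref{eq:far}. Then $p\in S^\sigma$ and $\sigma\ell(p)\geq A>T(L')$. By part 2) of Proposition~\ref{pr:inf}, applied to $S^\sigma$, there is $p'\in S^\sigma$ with $\sigma\ell(p')>R$. Thus $\sigma f(p')>0$. By part 1), the component of $S^\sigma$ containing $p'$ has a point $p''$ with $|\ell(p'')|<A$. Thus $\sigma f(p'')<0$. Hence $f$ has a zero on this component.

This proves that the reduction is correct. So~\eqref{eq:eq} is in $\exists\R$, and~\eqref{eq:ineq} is in $\forall\R$.

Hardness holds already for $m=0$. Given a quadratic system in $n$ variables, let $h$ be the sum of the squares of its equations. Solvability of the system is the instance $K=\R^n$, $f=h$ of~\eqref{eq:eq}. By Lemma~\ref{le:conn}, it is also equivalent to the vanishing of the minimum of $h(Rx)$ on $[-1,1]^n$. This minimum is a tame number. For a suitable inverse $\gamma$ of a doubly exponential number, the inequality $h(Rx)-\gamma\geq0$ therefore holds on the box if and only if the system has no solution. This completes the proof of Theorem~\ref{th:main}.

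\section{CONCLUSION}

For the inequalities studied experimentally in~\cite{agmw}, and for all logarithmic forms, the transcendental terms can be eliminated exactly at polynomial cost. Deciding such an inequality is as hard as deciding a polynomial one, and no harder. In the regular case, the elimination leads to certificates that are checked by expanding a polynomial identity, whether or not the inequality is tight.

Our results do not cover every expression allowed in~\cite{agmw}. Nested transcendental functions, and products of two of them, destroy the algebraicity of the gradient. The restriction to one equation is of a similar nature. The two equations $\log u=1$ and $v=4\arctan1$ define $e$ and $\pi$. An analogue of Theorem~\ref{th:gap} for two forms would therefore bound from below the distance between $e+\pi$ and any other number that is algebraic, which Baker's theorem does not do.

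The exponents hidden in $\poly(L)$ are large, and we report no experiments. However, the certificates of Theorem~\ref{th:cert} are sound at every level $k\geq k_0$. An implementation can thus increase $k$ one step at a time, roughly doubling the number of correct digits at each step, and stop at the first certificate it finds.

\end{document}
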